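\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cl}[1]{\mathcal{#1}}
\newcommand{\bb}[1]{\mathbb{#1}}

\title{Neuromorphic Sampling of Sparse Signals Without Timestamps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neuromorphic encoder reports each change of its input by a threshold $C$ as an event, which consists of a timestamp and an ON/OFF polarity. We ask whether a sparse signal can be recovered after all the timestamps have been discarded. We consider noiseless, periodic streams of $K\ge2$ Dirac impulses, filtered by the sum-of-sincs kernel with highest harmonic $M\ge K$. The decoder receives the initial value, the threshold, and the ordered list of polarities. These data are unchanged by any increasing reparametrization of the observation interval. Nevertheless, for $K\ge4$ and $M\ge2K$, they determine the amplitudes and delays of almost every stream with error $O(C)$ as $C\to0$, and this order is optimal. For $K=2,3$, the same holds when $M\ge3K-1$. The bandwidth $2K$ is within one of the best possible: for $M\le2K-2$, recovery fails on an open set of streams, however small the threshold. For $M\ge25K^2$, every stream is determined in the limit $C\to0$, without separation or sign assumptions. The main tool is a formula showing that the Jacobian of the extreme values of a generic filtered stream is a Vandermonde matrix, up to row scaling and a change of basis.
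\end{abstract}

\section{Introduction}
\IEEEPARstart{N}{euromorphic} encoders fire whenever their input has moved by a fixed amount since the previous firing. The two parts of the resulting event have very different costs. The polarity is a single bit produced by a comparator. The timestamp must be read from a clock, digitized and transmitted. Reconstruction methods use the polarities to obtain amplitudes and the timestamps to place those amplitudes on the time axis, so the clock appears to be indispensable. We show that, for sparse signals, extra bandwidth can take its place.

\subsection{Sparse Signals Without a Clock}
Consider the $2\pi$-periodic finite-rate-of-innovation (FRI) signal \cite{vmb} given on one period by
\[
x(t)=\sum_{k=0}^{K-1}a_k\delta(t-\tau_k),\qquad a_k\in\bb R .
\]
We call $x$ a \emph{stream}. After filtering with the sum-of-sincs kernel \cite{tur} of bandwidth $M$, suitably scaled, the encoder input is
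\begin{equation}\label{eq:f}
f(t)=\sum_{k=0}^{K-1}a_kD_M(t-\tau_k),\qquad D_M(t)=\sum_{l=-M}^{M}e^{\jj lt}.
\end{equation}
The same input arises from a stream of known pulses whose spectrum does not vanish at these harmonics, if the kernel equalizes the pulse. Throughout, $M\ge K\ge2$.

Kamath and Seelamantula \cite{ks} take $M=K$ and recover $x$ from the initial value $f(0)$ and $2K+1$ events. We keep their encoder and their assumption that $f(0)$ is known, but retain only the list of polarities. The task is then to estimate delays from data that contain no durations. A finite list of bits has finite accuracy, so the question is whether the ambiguity disappears as the threshold decreases, and how much bandwidth this takes.

\subsection{Related Literature}
The reconstruction guarantees for neuromorphic sampling \cite{ks,ks2} and for time-encoding of FRI signals \cite{ad,nme} use the event times. Quantized event times are studied in \cite{nbce,qx}, where a clock is still present. For samples at unknown locations, Pacholska {\it et al.} \cite{pach} showed that bandlimited signals are in general not determined. Elhami {\it et al.} \cite{elhami} restored uniqueness by restricting the locations to a parametric family. Here the distortion of time is unrestricted, and sparsity supplies the missing information.

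The closest mathematical result is MacLane's theorem \cite{maclane,ey}. For a class of real entire functions whose critical points are \emph{all real}, it states that the ordered critical values determine the function up to an affine change of variable. Arnold \cite{arnold} treated trigonometric polynomials with this property. The hypothesis cannot simply be dropped: a polynomial of degree $M$ with $n<2M$ real critical points, all simple, has $2M-n$ degrees of freedom beyond its extreme values and a shift. For every $M$, it fails on an open set of streams (Lemma~\ref{lem:count}).

Our proofs borrow several ideas. Varying a rational function through its critical values is standard in the theory of Hurwitz spaces \cite{kk}. Comparing tangent spaces is a common route to generic identifiability \cite{co}. Recovering evaluation points from a space of evaluation vectors is familiar from Reed--Solomon codes \cite{ss}. Section~\ref{sec:all} eliminates a carrier, in the spirit of Logan \cite{logan}, and applies Rolle's theorem along an algebraic curve, following Khovanskii \cite{khov}.

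\subsection{Contributions of this Paper}
Call two streams of at most $K$ impulses \emph{indistinguishable} if they give the same initial value and the same polarities at every threshold. ``Almost every'' refers to Lebesgue measure on the amplitudes and delays. We prove the following.
\begin{itemize}
\item If $M\le2K-2$, each stream in a nonempty open set is indistinguishable from a continuum of others. This includes the bandwidth used in \cite{ks}.
\item If $M\ge2K-1$, almost every stream is indistinguishable from at most finitely many others.
\item If $K\ge4$ and $M\ge2K$, or if $K\in\{2,3\}$ and $M\ge3K-1$, almost every stream is distinguishable from all others.
\item If $M\ge25K^2$, any two distinct streams are distinguishable.
\end{itemize}
After the preliminaries in Section~\ref{sec:prelim}, we prove the first three statements in Section~\ref{sec:generic} and the fourth in Section~\ref{sec:all}. Section~\ref{sec:finite} gives the error at a finite threshold. We do not settle uniqueness at $M=2K-1$, and we do not give an efficient decoding algorithm.

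\section{Mathematical Preliminaries}\label{sec:prelim}

\subsection{Polarity Words and Profiles}
The encoder \cite{ks,ks2} starts at $t_0=0$. It fires at the first time $t_m>t_{m-1}$ with $|f(t_m)-f(t_{m-1})|=C$, and $p_m$ is the sign of this change. Hence
\begin{equation}\label{eq:t}
f(t_m)=f(0)+C\sum_{i=1}^mp_i,\qquad |f(t)-f(t_m)|<C\quad(t_m\le t<t_{m+1}).
\end{equation}

\begin{definition}[Polarity word and profile]
Let $f$ be a real trigonometric polynomial. Its polarity word $\cl P_C\{f\}$ is the list of polarities of the events in $(0,2\pi]$. A turning point is a point at which $f'$ changes sign. If $s_1<\dots<s_n$ are the turning points in $(0,2\pi)$, the profile of $f$ is
\[
V(f)=(f(0),v_1,\dots,v_n),\qquad v_i=f(s_i).
\]
\end{definition}

\begin{lemma}[Information in the polarities]\label{lem:profile}
Let $f,\check f,f_1,f_2,\dots$ be real trigonometric polynomials.
\begin{enumerate}
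\item[(a)] If $V(f)=V(\check f)$, then $f=\check f\circ h$ for an increasing homeomorphism $h$ of $[0,2\pi]$, and $\cl P_C\{f\}=\cl P_C\{\check f\}$ for every $C$.
\item[(b)] In the situation of (a), suppose that $f(t)=\check f(t+\sigma)$ for all $t$, and that $h(s)\equiv s+\sigma\pmod{2\pi}$ at one turning point $s$. Then $f=\check f$.
\item[(c)] Suppose that $f_\ell\to\check f$ uniformly, $C_\ell\to0$, $f_\ell(0)=f(0)$, and $\cl P_{C_\ell}\{f_\ell\}=\cl P_{C_\ell}\{f\}$. Then $V(\check f)=V(f)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The constant case is trivial. Otherwise, put $h=\check f^{-1}\circ f$ on corresponding intervals of monotonicity. This map carries events to events of the same polarity.

(b) The orientation-preserving circle homeomorphism $h-\sigma$ satisfies $f\circ(h-\sigma)=f$. It permutes the turning points in cyclic order and fixes one, so it fixes all of them. Since $f$ is strictly monotone between them, $h-\sigma$ is the identity. Now $h(0)=0$ gives $\sigma\equiv0$.

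(c) Given $t$, let $t_m$ be the last event time of $f$ not after $t$, with $m=0$ allowed. Let $t'$ be the $m$th event time of $f_\ell$. The map $t\mapsto t'$ is nondecreasing, and $|f(t)-f_\ell(t')|<C_\ell$ by Eq.~\eqref{eq:t}. The same holds with $f$ and $f_\ell$ exchanged. Passing to subsequences, any finite list of values taken in order by one of $f,\check f$ is taken in order by the other. Their total variations on $[0,2\pi]$ therefore agree. In particular, $\check f$ takes the values $f(0),v_1,\dots,v_n,f(0)$ in order, and these increments exhaust its variation. It is thus monotone in between, and $V(\check f)=V(f)$.
\end{proof}

Two streams are therefore indistinguishable exactly when their profiles agree. Let $\cl F$ be the closure of the set of signals in Eq.~\eqref{eq:f}, within the trigonometric polynomials of degree at most $M$. The closure accounts for colliding impulses. We call $f$ \emph{identifiable} if no other member of $\cl F$ has its profile.

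\subsection{Standard Results}
We use the following facts.
\begin{enumerate}
\item[(F1)] \emph{Prony's method} \cite{vmb}. Since $M\ge K$, the signal $f$ determines $x$. Where the $a_k$ are nonzero and the $\tau_k$ distinct, the parameters depend continuously on $f$. There, the differential of the map from parameters to $f$ is a scaled confluent Vandermonde matrix of full column rank.
\item[(F2)] \emph{Sturm--Hurwitz theorem} (see \cite{en}). A nonzero real trigonometric polynomial with no frequency of modulus less than $d$ changes sign at least $2d$ times per period.
\item[(F3)] \emph{Rational normal curves} \cite[Theorem 1.18]{harris}. A rational normal curve in $\bb P^r$ is the image of $z\mapsto[1:z:\dots:z^r]$, $z\in\bb P^1$, under a projective transformation. Two such curves with $r+3$ common points coincide.
\item[(F4)] \emph{Semialgebraic sets} \cite{bcr}. Semialgebraic maps do not increase dimension, and they preserve it if their fibres are finite. Taking the closure of a nonempty set adds a set of lower dimension. Discrete semialgebraic sets are finite. A semialgebraic family of nonempty sets has a semialgebraic selection, which is analytic outside a set of lower dimension.
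\end{enumerate}

\subsection{Rational Form of the Filtered Signal}
Put $z=e^{\jj t}$, $u_k=e^{\jj\tau_k}$ and $Q(z)=\prod_k(z-u_k)$. Define polynomials $A,B$ of degree at most $K-1$ by
\begin{equation}\label{eq:AB}
\frac AQ=\sum_k\frac{a_ku_k^{-M}}{z-u_k},\qquad \frac BQ=\sum_k\frac{a_ku_k^{M+1}}{z-u_k}.
\end{equation}
Summing the geometric series in Eq.~\eqref{eq:f} gives $f(t)=F(z)$, where
\begin{equation}\label{eq:split}
F=F_+-F_-,\qquad F_+=\frac{z^{M+1}A}{Q},\qquad F_-=\frac{z^{-M}B}{Q},
\end{equation}
and $F_-=-\overline{F_+}$ on the unit circle. Every member of $\cl F$ has such a representation, with the roots of $Q$ on the circle and possibly repeated. Indeed, along a convergent sequence of signals we may assume that $Q$ converges, and then $A$ and $B$ converge because $z^MQF=z^{2M+1}A-B$.

The derivatives are $F_+'=z^MP_+/Q^2$ and $F_-'=z^{-M-1}P_-/Q^2$, where
\[
P_+=(M+1)AQ+z(A'Q-AQ'),\qquad P_-=-MBQ+z(B'Q-BQ').
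\]
We also need
\begin{equation}\label{eq:W}
\Phi=\frac{F_+}{F_-}=\frac{z^{2M+1}A}{B},\qquad \frac{\Phi'}{\Phi}=\frac{W}{zAB},\qquad W=(2M+1)AB+z(A'B-AB').
\end{equation}
Here $\deg P_\pm\le2K-1$ and $\deg W\le r$, where from now on $r=2K-2$. If $f\neq0$, then $A$ and $B$ are nonzero. Let $\alpha,\beta\le K-1$ be their orders of vanishing at $0$. Since $M+1+\alpha$, $\beta-M$ and $2M+1+\alpha-\beta$ are nonzero,
\begin{equation}\label{eq:orders}
\operatorname{ord}_0P_+=\alpha,\qquad\operatorname{ord}_0P_-=\beta,\qquad\operatorname{ord}_0W=\alpha+\beta .
\end{equation}

\begin{lemma}[Minimum number of turning points]\label{lem:count}
Every nonzero $f\in\cl F$ has at least $2(M-K+1)$ turning points per period. Equality holds on a nonempty open set of streams.
\end{lemma}
\begin{proof}
Let $d=M-K+1$. On the circle, $|Q|^2f'$ is a nonzero constant times $z^{d}P_+-z^{-M-K}P_-$. The first term is nonzero and has frequencies at least $d$, while the second has frequencies at most $-d$. The bound follows from (F2).

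For equality, let $L=2M+2-K$, choose distinct $\tau_k$ on the grid $2\pi\bb Z/L$, and put
\[
f(t)=\frac{\sin(Lt/2)}{\prod_k\sin((t-\tau_k)/2)}.
\]
This is a trigonometric polynomial of degree $d$ with $2d$ simple real zeros, so $f'$ has exactly $2d$ real zeros, all simple. Since $d+M<L$, the grid average computes the integral $f(t)=\frac1{2\pi}\int_0^{2\pi} f(s)D_M(t-s)\,\dd s$ exactly. As $f$ vanishes at the other grid points, Eq.~\eqref{eq:f} holds with $a_k=f(\tau_k)/L\ne0$. Small changes of the parameters preserve the number of real zeros of $f'$.
\end{proof}

\section{Identifiability of Almost Every Stream}\label{sec:generic}
We first compute the differential of the profile. We then show that its range reveals the turning points up to a M\"obius transformation, and finally that this transformation is the identity.

\subsection{Regular Streams}
Equations \eqref{eq:AB}--\eqref{eq:W} make sense for complex $a_k$ and nonzero complex $u_k$. We call the parameters \emph{regular} if the following hold.
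\begin{enumerate}
\item[(R1)] The $a_k$ are nonzero, the $u_k$ are distinct, $\deg A=\deg B=K-1$, and $zAB$ has simple zeros.
\item[(R2)] The zeros $\xi_1,\dots,\xi_r$ of $W$ are simple, $\Phi(\xi_\nu)\ne1$, and $F'(\xi_\nu)\ne0$.
\item[(R3)] The polynomial $z^{M+1}F'$ has $2M$ simple zeros.
\end{enumerate}
Under (R1), $W$ has degree $r$ and shares no zero with $zAB$. For regular parameters, $\Phi$ has degree $2M+K$, with local degree $2M+1$ at $0$ and $\infty$. Its other critical points are the $\xi_\nu$, with critical values $\lambda_\nu=\Phi(\xi_\nu)\notin\{0,1,\infty\}$. From $z^MQF=B(\Phi-1)$, the function $F$ has $2M$ simple zeros in $\bb C\setminus\{0\}$, each of which solves $\Phi=1$.

\begin{lemma}[Regularity is generic]\label{lem:regular}
The real parameters $(a_k,\tau_k)$ that are not regular lie in a set of dimension less than $2K$.
\end{lemma}
\begin{proof}
Through discriminants and resultants, regularity amounts to the nonvanishing of finitely many Laurent polynomials in $(a_k,u_k)$. A nonzero Laurent polynomial cannot vanish for all real $a_k$ and unimodular $u_k$. It therefore suffices to satisfy each condition at one complex point. For (R3), take $f=D_M$.

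For (R1) and (R2), fix distinct nonzero $b_1,\dots,b_{K-1}$, and take $A=c\prod(z-b_k)$ and $B=\prod(z-b_k-\varepsilon)$. Any $K$ distinct roots $u_k$ of $z^{2M+1}A-B$ realize this pair in Eq.~\eqref{eq:AB}, with $a_k=u_k^MA(u_k)/Q'(u_k)$. For small $\varepsilon>0$, (R1) then holds, and
\[
\frac{\Phi'}{\Phi}=\frac{2M+1}{z}-\sum_k\frac{\varepsilon}{(z-b_k)(z-b_k-\varepsilon)}
\]
has the $r$ distinct zeros $b_k\pm\sqrt{\varepsilon b_k/(2M+1)}+o(\sqrt\varepsilon)$, which do not depend on $c$. At these zeros, $(M+1-K)/z+A'/A$ has size of order $\varepsilon^{-1/2}$, so it is nonzero.

Fix such an $\varepsilon$ and let $c\to\infty$. Then $\lambda_\nu\to\infty$, and $2M+1$ simple roots of $z^{2M+1}A-B$ tend to $0$. Choose the $u_k$ among them. Away from $0$, the function $F/c$ converges locally uniformly to $z^{M+1-K}\prod(z-b_k)$. Hence $F'(\xi_\nu)\ne0$ for large $c$.
\end{proof}

Let $\cl R_n\subset\cl F$ consist of the signals with regular real parameters, $f'(0)\ne0$, and $n$ turning points. Here $n$ is even. When nonempty, $\cl R_n$ is a manifold of dimension $2K$ with local coordinates $(a_k,\tau_k)$, and $V$ is analytic on it by (R3). The sets $\cl F,\cl R_n$ and the map $V$ are semialgebraic, as one sees by using $z$ in place of $t$. The union of the $\cl R_n$ contains almost every stream and is dense in $\cl F$. By (F4),
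\begin{equation}\label{eq:S}
\cl S=\cl F\setminus\textstyle\bigcup_n\cl R_n\quad\text{has dimension less than }2K.
\end{equation}

\subsection{Variation of the Profile}
Let $\partial$ be a directional derivative with respect to the parameters, taken at fixed $z$. We allow complex linear combinations, so the directions form a space $\bb C^{2K}$. Define
\begin{equation}\label{eq:X}
X=-\frac{\partial\Phi}{\Phi'}=-\frac{z(B\,\partial A-A\,\partial B)}{W},\qquad
\Gamma=\frac{\partial F+XF'}{F}.
\end{equation}
The vector field $X$ is the velocity of a point that moves so as to keep $\Phi$ constant. Let $\cl L=\{N/W:N\in\bb C[z],\ \deg N\le r\}$, a space of dimension $2K-1$.

\begin{lemma}[Vandermonde structure]\label{lem:var}
For $f\in\cl R_n$, the map $\partial\mapsto\Gamma$ has range exactly $\cl L$. With $z_i=e^{\jj s_i}$,
\begin{equation}\label{eq:var}
\partial v_i=v_i\,\Gamma(z_i),\qquad v_i\neq0,\qquad W(z_i)\ne0 .
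\end{equation}
Each of $X$ and $\Gamma$ has a pole at $\xi_\nu$ if and only if $\partial\lambda_\nu\ne0$, and $\partial\mapsto(\partial\lambda_\nu)_\nu$ maps onto $\bb C^r$. The differential of $V$ has rank $\min(n+1,2K)$.
\end{lemma}
\begin{proof}
By Eq.~\eqref{eq:X}, $X(0)=0$, $X=O(z)$ at infinity, and the only possible finite poles of $X$ are simple poles at the $\xi_\nu$. Write $F=cz^{-M}\prod_b(z-b)$. Each zero $b$ solves $\Phi(b)=1$, so $\partial b=X(b)$. Therefore
\[
\Gamma(z)=\frac{\partial c}{c}-M\frac{X(z)}{z}+\sum_b\frac{X(z)-X(b)}{z-b}.
\]
This function is regular at $0$, at $\infty$ and at every $b$, so it belongs to $\cl L$. The residues at $\xi_\nu$ are
\begin{equation}\label{eq:res}
\operatorname{Res}X=-\frac{\partial\lambda_\nu}{\Phi''(\xi_\nu)},\qquad
\operatorname{Res}\Gamma=\frac{F'(\xi_\nu)}{F(\xi_\nu)}\operatorname{Res}X .
\end{equation}
By (R2), this proves the assertion about poles.

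If $\Gamma=0$, then $X$ has no finite pole, so it is a multiple of $z$. Then $\partial F$ is a multiple of $zF'$, and by (F1), $\partial$ is a multiple of the direction that translates the stream. The kernel thus has dimension at most one, and the range is all of $\cl L$. Members of $\cl L$ have arbitrary residues, so Eq.~\eqref{eq:res} shows that the $\partial\lambda_\nu$ are arbitrary.

Since $F'(z_i)=0$, we have $\partial v_i=(\partial F)(z_i)=v_i\Gamma(z_i)$. The zeros of $F$ are simple, so $v_i\ne0$, and (R2) gives $W(z_i)\neq0$. By polynomial interpolation, $(v_1,\dots,v_n)$ has rank $\min(n,2K-1)$. Translation changes $f(0)$ and no $v_i$, which adds one to the rank.
\end{proof}

\subsection{Comparison of Two Streams}
Lemma~\ref{lem:var} is local. The next lemma excludes distant streams with the same profile.

\begin{lemma}[Rigidity]\label{lem:rigid}
Suppose that $K\ge4$ and $n\ge2K+2$, or that $n\ge4K$. Let $f\mapsto\check f$ be an analytic map from an open subset of $\cl R_n$ into $\cl R_n$, with $V(\check f)=V(f)$. Then $\check f=f$.
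\end{lemma}
\begin{proof}
We work near an arbitrary point of the domain. A check marks the objects belonging to $\check f$, regarded as functions of the parameters of $f$. Since $V$ is an immersion, $f\mapsto\check f$ is a local diffeomorphism. Hence $\check\Gamma$ ranges over all of $\check{\cl L}$ as $\partial$ varies.

\emph{Step 1: The turning points differ by a M\"obius transformation.} By Eq.~\eqref{eq:var},
\[
\Gamma(z_i)=\check\Gamma(\check z_i),\qquad i=1,\dots,n,
\]
for every $\partial$. As $n>r$, these values determine both $\Gamma$ and $\check\Gamma$. So $\Gamma\mapsto\check\Gamma$ is a linear isomorphism $\cl L\to\check{\cl L}$ that sends $1$ to $1$. Use it to identify the two spaces.

The functionals $N/W\mapsto N(z)$ trace a rational normal curve in the projective space $\bb P(\cl L^*)=\bb P^r$. The functionals $\check N/\check W\mapsto\check N(w)$ trace another. The point $z=z_i$ of the first is the point $w=\check z_i$ of the second, and $n\ge r+3$. By (F3), the curves coincide. Their parametrizations then differ by a M\"obius transformation $\mu$ with $\mu(z_i)=\check z_i$.

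The functionals at $z$ and $\mu(z)$ are proportional. Normalizing them on the constant function $1$ gives
\begin{equation}\label{eq:mob}
\check\Gamma\circ\mu=\Gamma\quad\text{for every }\partial .
\end{equation}
Comparing poles, we may label so that $\check\xi_\nu=\mu(\xi_\nu)$. The map $\mu$ is determined by three of the pairs $(z_i,\check z_i)$, so it depends analytically on the parameters. It preserves the unit circle and its orientation, and hence the unit disc.

\emph{Step 2: If $K\ge4$, then $\mu$ is a rotation.} Put
\[
\Psi=\check\Phi\circ\mu,\qquad Y=-\frac{\partial\Psi}{\Psi'}=\frac{\check X\circ\mu}{\mu'}-\frac{\partial\mu}{\mu'} .
\]
The first term is the pullback of the vector field $\check X$ on the Riemann sphere, and the second is a polynomial of degree at most two. Thus $Y=O(z^2)$ at infinity, and its only possible finite poles are simple poles at the $\xi_\nu$. By Lemma~\ref{lem:var} and Eq.~\eqref{eq:mob}, $Y$ has a pole at $\xi_\nu$ exactly when $X$ does.

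Fix $\kappa$, and take $\partial$ with $\partial\lambda_\nu=0$ for all $\nu\ne\kappa$. Then $X$ and $Y$ are regular at these $\xi_\nu$. Differentiating $\Phi'(\xi_\nu)=0$ and using $\partial\Phi=-X\Phi'$ gives $\partial\xi_\nu=X(\xi_\nu)$. Throughout the family, $\xi_\nu$ is also a simple critical point of $\Psi$, so likewise $\partial\xi_\nu=Y(\xi_\nu)$. The polynomial $(z-\xi_\kappa)(X-Y)$ has degree at most three and at least $r-1\ge5$ zeros. Hence $X=Y$. These directions span all directions as $\kappa$ varies, so $X=Y$ for every $\partial$.

Let $\zeta$ be a local branch of the solution of $\Phi(\zeta)=c$, for $c$ near a noncritical value. Then
\[
\partial[\Psi(\zeta)]=\Psi'(\zeta)\,\big(X(\zeta)-Y(\zeta)\big)=0 .
\]
The irreducible algebraic curve parametrized by $(\Phi,\Psi)$ therefore contains an arc that does not depend on the parameters. So the whole curve does not depend on them. Its normalization is a sphere by L\"uroth's theorem, which gives
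\[
\Phi=\pi_1\circ\chi,\qquad\Psi=\pi_2\circ\chi,
\]
where $\pi_1,\pi_2,\chi$ are rational functions and only $\chi$ depends on the parameters.

A critical value of $\pi_1$ is a critical value of $\Phi$ for all nearby parameters. No $\lambda_\nu$ is constant, so $\pi_1$ can be branched only over $0$ and $\infty$. It is therefore a power of a M\"obius transformation. The exponent is one, because $\Phi$ has simple zeros at the roots of $A$. Since $\deg\Psi=\deg\Phi$, the map $\pi_2$ also has degree one. Thus $\Phi$ and $\Psi$ have the same points of local degree $2M+1$, which means that $\mu$ preserves $\{0,\infty\}$. As it preserves the disc, $\mu$ is a rotation.

\emph{Step 3: If $n\ge4K$, then $\mu$ is a rotation.} Let $b=\mu^{-1}(0)$, $\rho(t)=|e^{\jj t}-b|^2$ and $y(t)=\check F(\mu(e^{\jj t}))$. For $|l|\le M$, the function $\rho^M\mu(e^{\jj t})^l$ is a trigonometric polynomial of degree at most $M$. The angular speed of $\mu(e^{\jj t})$ is $(1-|b|^2)/\rho$. Hence $\rho^{M+1}y'$ is a trigonometric polynomial of degree at most $M$. Like $f'$, it has simple zeros at the $s_i$ and no other real zeros. Cancelling these zeros gives
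\[
\frac{y'}{f'}=\frac{N_1}{N_2\,\rho^{M+1}},
\]
where $N_1,N_2$ are real trigonometric polynomials without real zeros. By Lemma~\ref{lem:count}, their degrees are at most $M-n/2\le K-1$.

Since $y-f$ vanishes at every $s_i$, Rolle's theorem shows that this ratio equals $1$ inside each of the $n$ arcs between turning points. Its derivative therefore has at least $n$ zeros per period. These are zeros of
\[
(N_1'N_2-N_1N_2')\rho-(M+1)N_1N_2\rho',
\]
which has degree at most $2K-1$. As $n>4K-2$, this polynomial vanishes identically. So $y=f$, that is, $\check F\circ\mu=F$. Both $F$ and $\check F$ have their poles at $0$ and $\infty$, so $\mu$ is a rotation.

\emph{Step 4: Conclusion.} Write $\mu(z)=e^{\jj\sigma}z$. The trigonometric polynomial $f(t)-\check f(t+\sigma)$ has degree at most $M$ and a double zero at every $s_i$. Averaging $n\ge2K+2$ and $n\ge2(M-K+1)$ gives $n\ge M+2$, so the polynomial vanishes. Lemma~\ref{lem:profile}(b) gives $f=\check f$.
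\end{proof}

We can now describe the fibres of $V$. If $n\le2K-2$, then $V$ is a submersion from $\cl R_n$ to $\bb R^{n+1}$. Its fibres in $\cl R_n$ are manifolds of dimension $2K-1-n\ge1$.

If $n\ge2K$, then $V$ is an immersion on $\cl R_n$. Its fibres there are discrete and semialgebraic, hence finite. By Eq.~\eqref{eq:S} and (F4), the signals in $\cl R_n$ that share a profile with a member of $\cl S$ form a set of dimension less than $2K$. Members of $\cl R_{n'}$ with $n'\ne n$ have profiles of a different length. So for almost every $f\in\cl R_n$, the entire fibre in $\cl F$ is finite and lies in $\cl R_n$.

Finally, let $n$ be as in Lemma~\ref{lem:rigid}, and consider the semialgebraic set of those $f\in\cl R_n$ that share a profile with some $\check f\in\cl R_n\setminus\{f\}$. If it had dimension $2K$, then (F4) would give an analytic selection $f\mapsto\check f\ne f$ on an open set, contrary to the lemma. The set therefore has measure zero. We have proved the following.

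\begin{proposition}[Identifiability and the number of turning points]\label{prop:n}
Let $M\ge K\ge2$. For almost every stream, with $n$ the number of turning points of $f$, the following hold.
\begin{enumerate}
\item[(a)] If $n\le2K-2$, a continuum of streams of $K$ impulses has the profile of $f$.
\item[(b)] If $n\ge2K$, only finitely many members of $\cl F$ have the profile of $f$.
\item[(c)] If $K\ge4$ and $n\ge2K+2$, or if $n\ge4K$, then $f$ is identifiable.
\end{enumerate}
Statement (a) holds for every $f\in\cl R_n$.
\end{proposition}

Lemma~\ref{lem:count} converts these conditions on the signal into conditions on the kernel.

\begin{proposition}[Bandwidth needed without timestamps]\label{prop:M}
Let $M\ge K\ge2$.
\begin{enumerate}
\item[(a)] If $M\le2K-2$, each stream in a nonempty open set is indistinguishable from a continuum of others.
\item[(b)] If $M\ge2K-1$, almost every stream is determined by its profile up to finitely many candidates.
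\item[(c)] If $K\ge4$ and $M\ge2K$, or if $M\ge3K-1$, almost every stream is identifiable.
\end{enumerate}
\end{proposition}

\section{Identifiability of Every Stream}\label{sec:all}
We now remove the exceptional set, at the cost of a larger bandwidth. In this section, $M\ge25K^2$ and no regularity is assumed.

\subsection{Envelope and Phase}
For nonzero $f\in\cl F$, define
\[
R=\frac{P_+}{P_-},\qquad\Theta=\frac{F_+'}{F_-'}=z^{2M+1}R,\qquad
J=-\frac{W}{z^MP_+},\qquad E=J^2\Theta=\frac{zW^2}{P_+P_-}.
\]
Then $\deg R\le2K-1$ and $\deg E\le4K-2$, whatever the value of $M$. In particular, $\Theta$ is nonconstant. So is $E$, since it is nonzero and vanishes at $0$ by Eq.~\eqref{eq:orders}.

Equation~\eqref{eq:W} gives $F_+F_-'-F_-F_+'=-W/Q^2$, and hence
\[
E=\frac{(F_+F_-'-F_-F_+')^2}{F_+'F_-'} .
\]
This expression is unchanged if derivatives in $z$ are replaced by derivatives in $t$. Since $F_-=-\overline{F_+}$ on the unit circle, it follows that $E$ is real there, and also that $|P_+|=|P_-|$ and $|\Theta|=1$. At a point of the circle with $QP_+\ne0$, we have $F'=F_-'(\Theta-1)$ with $F_-'\ne0$. At such a point,
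\begin{equation}\label{eq:env}
F'=0\iff\Theta=1,\qquad\text{and then}\quad F=J,\quad F^2=E .
\end{equation}
The squared extreme values at these points thus lie on an envelope of low degree.

Write $\Theta'/\Theta=U/(zP_+P_-)$ and $E'/E=S/(zWP_+P_-)$. Here $U$ and $S$ are nonzero polynomials of degrees at most $4K-2$ and $6K-4$. The function
\[
H=\frac{\Theta'/\Theta}{E'/E}=\frac{UW}{S}
\]
has degree at most $6K-4$.

Consider the closed arcs between consecutive turning points on the circle. The polynomial $QP_+WUS$ has at most $15K-9$ zeros, and these meet at most $30K-18$ arcs. On any other arc, $E$ is nonzero, and both $E$ and $\theta(t)=\arg\Theta(e^{\jj t})$ have nonzero derivative. Every solution of $\Theta=1$ on such an arc is a simple zero of $f'$, hence a turning point. So $\theta$ changes by exactly $2\pi$ or $-2\pi$ along the arc.

In the second case, $\arg R$ decreases by more than $2\pi$. The total variation of $\arg R$ on the circle is at most $2\pi\deg R$, because a nonconstant $R$ takes each value at most $\deg R$ times. The second case therefore occurs on at most $2K-1$ arcs. Call the arcs of the first case \emph{good}. All but at most $32K-19$ arcs are good.

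\subsection{Matching Two Envelopes}
Suppose that $f,\check f\in\cl F$ have the same profile. By Lemma~\ref{lem:count}, if one is zero then so is the other, so we assume both are nonzero. The map $h$ of Lemma~\ref{lem:profile} pairs their arcs. The number of pairs in which both arcs are good is at least
\begin{equation}\label{eq:good}
2(M-K+1)-2(32K-19)=2M-66K+40 .
\end{equation}

On such a pair, $E$ and $\check E$ are strictly monotone, and they have the same endpoint values by Eq.~\eqref{eq:env}. Hence there is a diffeomorphism $\eta$ between the arcs, equal to $h$ at the endpoints, with $\check E(e^{\jj\eta(t)})=E(e^{\jj t})$. The function $\theta(t)-\check\theta(\eta(t))$ takes equal values at the two endpoints. Rolle's theorem gives an interior point at which, with $z=e^{\jj t}$ and $w=e^{\jj\eta(t)}$,
\begin{equation}\label{eq:rolle}
E(z)=\check E(w),\qquad H(z)=\check H(w).
\end{equation}
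Different pairs of arcs give different points.

The first equation defines a curve in $\bb P^1\times\bb P^1$, and neither coordinate is constant on any of its components. Let $d_1,d_2$ be the degrees of $z,w$ on the normalization of an irreducible component. Summed over the components, each of $d_1,d_2$ totals at most $4K-2$. On one component, $H(z)-\check H(w)$ either vanishes identically or has at most $(6K-4)(d_1+d_2)$ zeros. Components of the latter kind contain at most
\[
2(4K-2)(6K-4)=48K^2-56K+16
\]
solutions of Eq.~\eqref{eq:rolle}. The count in Eq.~\eqref{eq:good} exceeds this by at least $2K^2-10K+24>0$. So one of our points lies on a component $\cl C$ on which $H(z)=\check H(w)$ identically. The curve is smooth along the corresponding arc $(e^{\jj t},e^{\jj\eta(t)})$, because $E'\neq0$ there. The whole arc therefore lies on $\cl C$.

On $\cl C$, we have
\[
\frac{\dd\Theta}{\Theta}=H\,\frac{\dd E}{E}=\check H\,\frac{\dd\check E}{\check E}=\frac{\dd\check\Theta}{\check\Theta}.
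\]
Thus $\Theta(z)/\check\Theta(w)$ is constant, and evaluation at an endpoint of the arc shows that the constant is $1$. Equivalently,
\[
(z/w)^{2M+1}=\check R(w)/R(z)\quad\text{on }\cl C .
\]
The right side has degree at most $(2K-1)(8K-4)<2M+1$. This forces $z/w$ to be constant, so $\eta(t)=t+\sigma$ for some $\sigma$.

With $w=e^{\jj\sigma}z$, we now have $\check\Theta(w)=\Theta(z)$ and $\check E(w)=E(z)$ for all $z$. Hence $\check J(w)=\pm J(z)$, with a fixed sign. At an endpoint of the arc, $\check J(w)$ and $J(z)$ both equal the same nonzero extreme value, so the sign is positive.

By Eq.~\eqref{eq:env}, the difference $f(t)-\check f(t+\sigma)$ has a double zero at every turning point of $f$ at which $Q(z)P_+(z)\check Q(w)\check P_+(w)\ne0$. There are at least $2(M-K+1)-2(3K-1)>M$ such points, so the difference vanishes identically. Since $h=\eta$ at the endpoints of the arc, Lemma~\ref{lem:profile}(b) gives $f=\check f$. This proves the following.

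\begin{proposition}[Identifiability of every stream]\label{prop:all}
If $K\ge2$ and $M\ge25K^2$, then $V$ is injective on $\cl F$. In particular, every stream of at most $K$ impulses is identifiable.
\end{proposition}

\section{Reconstruction at a Finite Threshold}\label{sec:finite}
In operation, the encoder uses a single threshold. Call a stream of at most $K$ impulses \emph{consistent} if its filtered signal $\check f$ satisfies $\check f(0)=f(0)$ and $\cl P_C\{\check f\}=\cl P_C\{f\}$. We let the decoder return any consistent stream.

Suppose that $f$ is identifiable. By Eq.~\eqref{eq:t}, consistent signals satisfy $\|\check f\|_\infty\le\|f\|_\infty+C$. Any sequence of them with $C\to0$ therefore has a subsequence converging in $\cl F$. By Lemma~\ref{lem:profile}(c), the limit has the profile of $f$, so it equals $f$. Hence the consistent signals converge to $f$, uniformly over the choice made by the decoder.

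Suppose further that $f\in\cl R_n$ with $n\ge2K$. For small $C$, (F1) places the parameters of every consistent stream near those of $x$. Then $\check f\in\cl R_n$, and each of the $n+1$ monotone pieces of $f$ and of $\check f$ on $[0,2\pi]$ has height greater than $2C$. Each piece produces one nonempty run of equal polarities. By Eq.~\eqref{eq:t}, both $v_i$ and $\check v_i$ are within $C$ of the level reached at the end of the $i$th run, so $|v_i-\check v_i|<2C$. An immersion is locally bi-Lipschitz, and the parameter error is therefore $O(C)$.

For a lower bound, take a unit-speed analytic curve in parameter space that starts at $x$ and keeps $f(0)$ fixed. For small $C$, each $v_i$ is monotone and varies by $O(C)$ on the initial segment of length $C$. It therefore crosses a bounded number of the levels $f(0)+C\bb Z$. The polarity word depends only on the positions of the $v_i$ relative to these levels. It is thus constant on a subsegment whose length is at least a fixed multiple of $C$, and no decoder can separate the streams on that subsegment.

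\begin{proposition}[Reconstruction from one polarity word]\label{prop:finite}
If $f$ is identifiable, the supremum of $\|\check f-f\|_\infty$ over consistent streams tends to zero as $C\to0$. Under the conditions of Proposition~\ref{prop:M}(c), almost every stream $x$ has constants $c_1,c_2,C_0>0$, depending on $x$ and $M$, such that the following hold for $0<C<C_0$.
\begin{enumerate}
\item[(a)] After relabelling, every consistent stream satisfies
\[
\max_k\big(|\check a_k-a_k|+|\check\tau_k-\tau_k|\big)\le c_1C .
\]
\item[(b)] Every decoder that uses only the initial value, the threshold and the polarity word has parameter error at least $c_2C$ on some stream within parameter distance $C$ of $x$.
\end{enumerate}
\end{proposition}

The number of events grows like $1/C$, whereas $2K+1$ events suffice when exact timestamps are available \cite{ks}. However, the word has at most $2M+1$ runs, each of length at most $(\max f-\min f)/C$. For a fixed signal, it can therefore be stored as a list of counts in $(2M+1)\log_2(1/C)+O(1)$ bits.

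\section{Conclusions}
We showed that the delays of a sparse signal can be recovered from an initial value and an ordered list of polarities, with no timestamps. For $K\ge4$ impulses, doubling the bandwidth used in \cite{ks} suffices for almost every stream, with error proportional to the threshold, while bandwidth $2K-2$ does not suffice. Bandwidth $25K^2$ gives identifiability for every stream. The profile is invariant under increasing reparametrizations of $[0,2\pi]$, so the uniqueness results also apply to a filtered stream observed through an arbitrary unknown time warp of that interval.

Several questions remain open. We proved only finite ambiguity at $M=2K-1$, and also for $2K\le M\le3K-2$ when $K=2,3$. We do not know whether a bandwidth linear in $K$ identifies every stream. Finally, our error constants depend on the stream and our analysis is noiseless. Practical use would need an efficient decoder with explicit noise guarantees.

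\begin{thebibliography}{99}
\bibitem{vmb} M. Vetterli, P. Marziliano, and T. Blu, ``Sampling signals with finite rate of innovation,'' \emph{IEEE Trans. Signal Process.}, vol. 50, no. 6, 2002.
\bibitem{tur} R. Tur, Y. C. Eldar, and Z. Friedman, ``Innovation rate sampling of pulse streams with application to ultrasound imaging,'' \emph{IEEE Trans. Signal Process.}, vol. 59, no. 4, 2011.
\bibitem{ks} A. J. Kamath and C. S. Seelamantula, ``Neuromorphic sampling of sparse signals,'' arXiv:2310.15750.
\bibitem{ks2} A. J. Kamath and C. S. Seelamantula, ``Neuromorphic sampling of signals in shift-invariant spaces,'' arXiv:2306.05103.
\bibitem{ad} R. Alexandru and P. L. Dragotti, ``Reconstructing classes of non-bandlimited signals from time encoded information,'' arXiv:1905.03183.
\bibitem{nme} H. Naaman, S. Mulleti, and Y. C. Eldar, ``FRI-TEM: Time encoding sampling of finite-rate-of-innovation signals,'' arXiv:2106.05564.
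\bibitem{nbce} H. Naaman, N. I. Bernardo, A. Cohen, and Y. C. Eldar, ``Time encoding quantization of bandlimited and finite-rate-of-innovation signals,'' arXiv:2110.01928.
\bibitem{qx} A. Qiu and Q. Xie, ``Multi-threshold sampling: Local and global parameter identifiability,'' arXiv:2610.27665.
\bibitem{pach} M. Pacholska, B. B\'ejar Haro, A. Scholefield, and M. Vetterli, ``Sampling at unknown locations, with an application in surface retrieval,'' in \emph{Proc. SampTA}, 2017, pp. 364--368.
\bibitem{elhami} G. Elhami, M. Pacholska, B. B\'ejar Haro, M. Vetterli, and A. Scholefield, ``Sampling at unknown locations: Uniqueness and reconstruction under constraints,'' \emph{IEEE Trans. Signal Process.}, vol. 66, no. 22, 2018.
\bibitem{maclane} G. R. MacLane, ``Concerning the uniformization of certain Riemann surfaces allied to the inverse-cosine and inverse-gamma surfaces,'' \emph{Trans. Amer. Math. Soc.}, vol. 62, 1947.
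\bibitem{ey} A. Eremenko and P. Yuditskii, ``Comb functions,'' arXiv:1109.1464.
\bibitem{arnold} V. I. Arnold, ``Topological classification of real trigonometric polynomials and cyclic serpents polyhedron,'' in \emph{The Arnold--Gelfand Mathematical Seminars}. Birkh\"auser, 1997, pp. 101--106.
\bibitem{kk} A. Kokotov and D. Korotkin, ``A new hierarchy of integrable systems associated to Hurwitz spaces,'' \emph{Phil. Trans. R. Soc. A}, vol. 366, 2008.
\bibitem{co} L. Chiantini and G. Ottaviani, ``On generic identifiability of 3-tensors of small rank,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 33, 2012.
\bibitem{ss} V. M. Sidelnikov and S. O. Shestakov, ``On insecurity of cryptosystems based on generalized Reed--Solomon codes,'' \emph{Discrete Math. Appl.}, vol. 2, 1992.
\bibitem{logan} B. F. Logan, ``Information in the zero crossings of bandpass signals,'' \emph{Bell Syst. Tech. J.}, vol. 56, 1977.
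\bibitem{khov} A. G. Khovanskii, \emph{Fewnomials}. American Mathematical Society, 1991.
\bibitem{en} A. Eremenko and D. Novikov, ``Oscillation of Fourier integrals with a spectral gap,'' \emph{J. Math. Pures Appl.}, vol. 83, 2004.
\bibitem{harris} J. Harris, \emph{Algebraic Geometry: A First Course}. Springer, 1992.
\bibitem{bcr} J. Bochnak, M. Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.
\end{thebibliography}

\end{document}
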